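# Finite sample guarantees from one correlated record: Tuning convex detectors with memory under log-concave noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold of an anomaly detector is usually tuned on one record of its output, whose samples are correlated by the plant and by the memory of the detector. We bound the required record length when the driving signals are jointly log-concave and the outputs are convex functions of them with a common continuous distribution. An order statistic of $O(\tau\alpha\epsilon^{-2}\ln^2(2/\rho))$ consecutive outputs attains a false alarm rate $\alpha\le 0.1$ within $\epsilon<\alpha$ with probability $1-\rho$. Here, $\tau$ is the squared ratio of a noise-to-output gain to a gap between two output quantiles. No mixing time enters, and there is no further dependence on dimension or memory. The bound is worst-case optimal up to one factor $\ln(2/\rho)$, and the gap can be checked on the record itself. For the CUSUM detector without resetting and with stationary, possibly colored, log-concave residuals, we determine the worst-case record length up to logarithmic factors, for fixed $\alpha$ and small drift. The guarantees follow from a Bernstein-type bounded differences inequality for the outcomes of arbitrary convex tests of a log-concave vector. Its constant is universal but not optimized.

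## I. Introduction

Operators stop trusting a detector that raises too many false alarms, while a detector with an overly large threshold misses faults and attacks. The threshold is therefore set to a quantile of the nominal detector output, which has to be estimated from data.

For independent and identically distributed (i.i.d.) outputs, the required amount of data is known from the theory of tolerance limits [1]. Umsonst, Ruths, and Sandberg [2] give explicit guarantees for detector tuning. The best of them uses on the order of $\alpha\epsilon^{-2}\ln(1/\rho)$ samples to attain a false alarm rate $\alpha\pm\epsilon$ with probability $1-\rho$. They also show that independence matters. On trajectories of a cumulative sum (CUSUM) detector, $34.1\,\%$ of their thresholds miss the tolerance instead of $5\,\%$. They leave the minimum size of a correlated data set as an open problem.

Guarantees for dependent data typically require a mixing time or spectral gap [3], a regenerative structure [4], mixing coefficients [5], or summable functional dependence of the alarm indicators [6]. A control engineer is more likely to know an induced gain, such as an $H_\infty$ norm. A gain controls Lipschitz statistics, but the number of alarms is discontinuous. Bobkov and Götze [7] treat such statistics with Poincaré and logarithmic Sobolev inequalities and obtain errors of order $N^{-1/3}$ from $N$ samples. This corresponds to records of length $\epsilon^{-3}$.

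In this work, we show that a gain is enough for the i.i.d. scaling $\alpha\epsilon^{-2}$ when the noise is log-concave and the detector is convex. There are three contributions.

First, we prove a dimension-free concentration inequality for the whole pattern of alarms (Theorem 1). Each alarm may depend on the entire trajectory, the bound improves when alarms are rare, and it applies to every function of the pattern with bounded differences.

Second, we derive sufficient record lengths for general convex detectors (Theorem 2) and for the CUSUM detector of [2] with colored residuals (Theorem 3). With i.i.d. residuals the CUSUM is a queue, whose run-length scaling is familiar from heavy-traffic approximations [8]. With colored residuals it no longer regenerates.

Third, we prove lower bounds for all estimators, including the random subsampling proposed in [2].

*Notation:* The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$, and $W_2$ is the quadratic Wasserstein distance. The order statistics of $y_1,\dots,y_N$ are $y_{(1)}\le\dots\le y_{(N)}$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

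## II. Problem formulation

In this section, we describe the signals and detectors and state the tuning problem.

### A. Detectors with correlated outputs

Let $x\in\mathbb R^n$ collect the signals that drive the detector during the record, for example all residuals. A law is log-concave if it has a density $e^{-V}$ on an affine subspace, where $V$ is convex and may take the value $+\infty$.

**Assumption 1.** The law $\mu$ of $x$ is log-concave, and $\sigma>0$ is such that the Poincaré inequality $\operatorname{Var}g(x)\le\sigma^2\mathbb E|\nabla g(x)|^2$ holds for smooth Lipschitz $g$.

It follows that every $1$-Lipschitz function $g$ satisfies [7, Lemma 2.2]

$$\operatorname{Var}g\le\sigma^2,\qquad \operatorname{prob}\{g-\mathbb Eg\ge s\}\le3e^{-s/\sigma}.\tag{1}$$

By the recent resolution of the Kannan–Lovász–Simonovits conjecture [9], one can take $\sigma^2$ to be $C$ times the largest eigenvalue of the covariance of $x$. Suppose that a residual is the output of a stable linear system $G$ driven by independent log-concave noise vectors with identity covariance. Then every segment of the residual satisfies Assumption 1 with

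$$\sigma\le C\|G\|_\infty.\tag{2}$$

For noise with independent components, (2) is classical and holds with $C=\sqrt{12}$, by [10] and tensorization. Our theorems are stated in terms of $\sigma$ and do not rely on [9].

**Assumption 2.** The outputs are $y_t=\varphi_t(x)$, $t=1,\dots,N$, with convex $\varphi_t:\mathbb R^n\to\mathbb R$. They have *gain* $\Gamma$, meaning that there are seminorms $\|\cdot\|_t$ such that, for all $x$ and $v$,

$$|\varphi_t(x+v)-\varphi_t(x)|\le\|v\|_t,\qquad\sum_{t=1}^N\|v\|_t^2\le\Gamma^2|v|^2.\tag{3}$$

**Assumption 3.** The outputs have a common continuous distribution function $F$ and do not depend on the threshold.

### B. The problem of guaranteeing a false alarm rate

A threshold $J$ raises an alarm at time $t$ if $y_t>J$. Define the true and estimated thresholds for the false alarm rate $p$ by

$$J(p)=\inf\{J:F(J)\ge1-p\},\qquad\tilde J(p)=y_{(\lceil N(1-p)\rceil)}.$$

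The acceptable rate is $\alpha=1-\gamma$, and the detector uses $\tilde J_D=\tilde J(\alpha)$. Throughout, $0<\epsilon<\alpha\le1/10$ and $0<\rho<1/4$.

**Problem 1.** Find a number $N$ of consecutive outputs for which

$$\operatorname{prob}\{|F(\tilde J_D)-\gamma|\le\epsilon\}\ge1-\rho.\tag{4}$$

Let $S(J)$ be the number of alarms on the record. Suppose that, for both signs,

$$|S(J(\alpha\pm\epsilon))-N(\alpha\pm\epsilon)|<\epsilon N.\tag{5}$$

Then $J(\alpha+\epsilon)<\tilde J_D\le J(\alpha-\epsilon)$, so the event in (4) occurs. It therefore suffices to control two alarm counts.

## III. Finite sample guarantees

In this section, we prove the concentration inequality, derive the guarantees from it, and compare them with lower bounds.

### A. A concentration inequality for alarm patterns

We transport $\mu$ onto an unlikely event and show that few alarms change on the way. Deducing concentration from such a coupling is due to Marton [11]. The remainder $q$ in Lemma 2 and its basic estimates are taken from Cordero-Erausquin [12]. Related uses of transport to obtain trace and variance estimates appear in [13], [14]. We add a second transport for each test, which controls the mass near its boundary (Lemma 4), and a weighted estimate that links the two transports (Lemma 3).

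In Lemmas 1–4, $\mu$ satisfies Assumption 1 and has a density $e^{-V}$ with $V$ finite and smooth on $\mathbb R^n$. Expectations refer to $\mu$.

**Lemma 1.** If $L>0$ and $\nu\le e^L\mu$ is a probability measure, then $W_2^2(\mu,\nu)\le16\sigma^2(L+L^2)$.

*Proof.* The Poincaré inequality implies $W_2^2(\mu,h\mu)\le2\sigma^2\operatorname{Var}h$ for every probability density $h$ [15]. Since $\operatorname{Var}h\le e^L-1$, this settles the case $L\le1$.

Let $L\ge1$. By Kantorovich duality, we need to bound $\int f_1\,d\nu-\int f_2\,d\mu$ for bounded continuous functions with $f_1(x')-f_2(x)\le|x-x'|^2$. Put $f_0(v)=\inf_x\{f_2(x)+2|x-v|^2\}$. For all $x$ and $v$,

$$f_1(x)\le f_0(v)+2|x-v|^2,\qquad f_2(x)\ge f_0(v)-2|x-v|^2.$$

Let $s$ be a median of $f_0$, and let $d_1,d_2$ be the distances to $\{f_0\le s\}$ and $\{f_0\ge s\}$. Then $f_1\le s+2d_1^2$ and $f_2\ge s-2d_2^2$.

Each $d_i$ is $1$-Lipschitz and vanishes with probability at least $1/2$. Hence, for $p\ge2$,

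$$\mathbb Ed_i^p\le2\operatorname{Var}d_i^{p/2}\le\tfrac12\sigma^2p^2\,\mathbb Ed_i^{p-2},$$

which gives $(\mathbb Ed_i^p)^{2/p}\le\sigma^2p^2/2$. Consequently, $\mathbb Ed_2^2\le2\sigma^2$ and

$$\int d_1^2\,d\nu\le(e^L\mathbb Ed_1^{2L})^{1/L}\le2e\sigma^2L^2.$$

Thus $W_2^2\le4(1+e)\sigma^2L^2$. ∎

For a vector field $u$, write $\operatorname{div}_\mu u=\operatorname{div}u-\langle\nabla V,u\rangle$. We use integration by parts in the following form. Let $u$ be smooth, with $\mathbb E|u|<\infty$ and $\operatorname{div}_\mu u\ge q-L$, where $q\ge0$. Let $\psi\ge0$ be bounded and locally Lipschitz, with $\langle\nabla\psi,u\rangle\ge A-B$ almost everywhere, where $A,B\ge0$. Then

$$\mathbb E[\psi q]+\mathbb EA\le L\,\mathbb E\psi+\mathbb EB.\tag{6}$$

To see this, integrate $\psi\operatorname{div}_\mu u$ by parts against a smooth cutoff $\chi(x/k)$. The term containing the gradient of the cutoff is $O(\mathbb E|u|/k)$, and Fatou's lemma applies as $k\to\infty$.

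We call a probability measure $\nu=h\mu$ an *$L$-target* if $h\le e^L$, and $h$ is smooth and bounded away from zero on an open convex set and vanishes outside it. By [16, Theorem 1], the optimal quadratic transport map $T$ from $\mu$ to $\nu$ is then a smooth diffeomorphism onto this set. It is the gradient of a convex function. Define

$$u(x)=T(x)-x,\qquad H=Du,\qquad q=\operatorname{tr}H-\ln\det(I+H).$$

The matrix $H$ is symmetric with eigenvalues greater than $-1$, so $q\ge0$. Moreover, $\mathbb E|u|^2=W_2^2(\mu,\nu)$.

**Lemma 2.** For every $L$-target,

$$\operatorname{div}_\mu u\ge q-L,\qquad\|H\|_F\le\sqrt{2q}+2q,\qquad\mathbb Eq\le L,\tag{7}$$

$$\mathbb E\big[\|H\|_F|u|\big]\le C\sigma(L+L^2).\tag{8}$$

*Proof.* The change of variables formula and the convexity of $V$ give

$$\ln\det(I+H)=V(T)-V-\ln h(T)\ge\langle\nabla V,u\rangle-L,$$

which is the first inequality in (7). For $s>-1$ we have $s-\ln(1+s)\ge s^2/(2+2|s|)$. Summing over the eigenvalues gives $q\ge\|H\|_F^2/(2+2\|H\|_F)$, which implies the second inequality. The third is (6) with $\psi=1$.

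Next, take $\psi=\min(|u|^2,k)$. Since $H\succeq-I$, we have $\langle\nabla\psi,u\rangle\ge-2|u|^2$. Letting $k\to\infty$ in (6) gives $\mathbb E[q|u|^2]\le(L+2)\mathbb E|u|^2$. By (7) and the Cauchy–Schwarz inequality,

$$\mathbb E\big[\|H\|_F|u|\big]\le\Big(\sqrt{2L}+2\sqrt{L(L+2)}\Big)(\mathbb E|u|^2)^{1/2}.$$

Lemma 1 now yields (8). ∎

The bound $\mathbb Eq\le L$ does not say where $q$ is large. The next lemma supplies this information on the set where the displacement is moderate.

**Lemma 3.** For an $L$-target with $L\ge1$, every $R>0$, and every locally Lipschitz $\omega\ge0$,

$$\mathbb E\big[\omega q\mathbf 1_{\{|u|\le2R\}}\big]\le24\big(3L\,\mathbb E\omega+R\,\mathbb E|\nabla\omega|\big).$$

*Proof.* Let $\beta=(1+|u|^2/R^2)^{-1/2}$, so that $|\beta u|\le R$. Let $s$ be the positive part of the largest eigenvalue of $H$. Then

$$\operatorname{div}_\mu(\beta u)=\beta\operatorname{div}_\mu u-\frac{\beta^3}{R^2}\langle u,Hu\rangle\ge\beta\big(q-L-(1-\beta^2)s\big).$$

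Put $\eta=\beta^2/2$. Since $q\ge s-\ln(1+s)$ and $\ln(1+s)-\eta s\le\ln(1/\eta)$,

$$q-(1-2\eta)s\ge\eta q+\eta s-\ln(1+s)\ge\eta q-\ln(1/\eta).$$

We have $\beta\ln(2/\beta^2)\le2$ for $0<\beta\le1$. Therefore,

$$\operatorname{div}_\mu(\beta u)\ge\tfrac12\beta^3q-3L.$$

Apply (6) to the field $\beta u$ with $\psi=\min(\omega,k)$ and $B=R|\nabla\omega|$, and let $k\to\infty$. The claim follows because $\beta^3\ge1/12$ on $\{|u|\le2R\}$. ∎

**Lemma 4.** Let $z:\mathbb R^n\to\mathbb R$ be concave with $\mu\{z>1\}\ge e^{-\ell}$, and let $u$ be the displacement to the $\ell$-target $\mu(\,\cdot\mid z>1)$. For every locally Lipschitz $g$ with $0\le g\le1/2$,

$$\mu\{|z|<g\}\le4\ell\,\mathbb Eg+4\,\mathbb E\big[|\nabla g||u|\big].$$

*Proof.* Concavity gives $\langle\nabla z,u\rangle\ge z(x+u)-z(x)\ge1-z$ almost everywhere. Take $\psi=\max(0,\min(z+g,2g))$. Almost everywhere, its gradient equals $\nabla z+\nabla g$ on $\{|z|<g\}$, and either $0$ or $2\nabla g$ elsewhere. Hence,

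$$\langle\nabla\psi,u\rangle\ge\tfrac12\mathbf 1_{\{|z|<g\}}-2|\nabla g||u|.$$

Since $\psi\le2g$, the claim follows from (6) and (7). ∎

We now return to an arbitrary law that satisfies Assumption 1.

**Theorem 1.** Let Assumption 1 hold. Let $z_1,\dots,z_N:\mathbb R^n\to\mathbb R$ be concave functions with gain $\Gamma$ in the sense of (3), and suppose that, for some $\ell>0$,

$$\operatorname{prob}\{z_t(x)\ge1\}\ge e^{-\ell},\qquad t=1,\dots,N.$$

Let $b(x)=(\mathbf 1_{\{z_t(x)<0\}})_{t=1}^N$, and let $f:\{0,1\}^N\to\mathbb R$ change by at most one when one entry is changed. For every $L\ge1$, with probability at least $1-2e^{-L}$,

$$|f(b(x))-\mathbb Ef(b(x))|\le C\Big(\Gamma\sigma L\sqrt{N(\ell+\ell^2)}+\Gamma^2\sigma^2L^2\Big).\tag{9}$$

*Proof.* *Step 1: Smoothing.* Let $\xi$ be an independent standard Gaussian vector. Then $x+\eta\xi$ has a smooth positive log-concave density and satisfies the Poincaré inequality with $\sigma^2+\eta^2$. For small $\eta$, it satisfies $2z_t>1$ with probability at least $e^{-2\ell}$.

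On the affine hull of the support of $\mu$, the concave function $z_t$ takes a positive value. Its zero set there lies in the boundary of a convex set and is $\mu$-null. Thus $b(x+\eta\xi)=b(x)$ with probability tending to one as $\eta\to0$. At the cost of changing $C$, we may therefore assume that $\mu$ is as in the lemmas and that $\mu\{z_t>1\}\ge e^{-\ell}$.

*Step 2: Few alarms change under transport.* Fix an $L$-target $\nu$, with the associated $T,u,H,q$. Let $u_t$ be the displacement to $\mu(\,\cdot\mid z_t>1)$. Set

$$\kappa=\ell+\ell^2,\quad R=16\sigma L,\quad\Omega=\{|u|\le2R\},\quad U^2=\sum_t|u_t|^2.$$

Lemma 1 gives $\mu\{|u|>R\}\le1/8$ and $\mathbb EU^2\le16\sigma^2\kappa N$. Applying (8) to each $u_t$ gives $\mathbb E|\nabla(U^2)|\le C\sigma\kappa N$. By Lemma 3,

$$\mathbb E[U^2q\mathbf 1_\Omega]\le CL\sigma^2\kappa N.$$

Together with (7) and the Cauchy–Schwarz inequality, this yields

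$$\mathbb E\big[\|H\|_FU\mathbf 1_\Omega\big]\le\sqrt{2L\,\mathbb EU^2}+2\sqrt{L\,\mathbb E[U^2q\mathbf 1_\Omega]}\le C\sigma L\sqrt{\kappa N}.\tag{10}$$

Define

$$\hat u=u\,\max\big(0,\min(1,2-|u|/R)\big),\qquad g_t=\min\big(2\|\hat u\|_t,\tfrac12\big).$$

Then $|\hat u|\le R$, and $\hat u=u$ on $\{|u|\le R\}$. The map $u\mapsto\hat u$ is $2$-Lipschitz and vanishes for $|u|\ge2R$, so $\|D\hat u\|_F\le2\|H\|_F\mathbf 1_\Omega$ almost everywhere.

For every matrix $A$,

$$\sum_t\sup_{|v|=1}\|Av\|_t^2\le\sum_t\mathbb E_\xi\|A\xi\|_t^2\le\Gamma^2\|A\|_F^2.$$

The first inequality holds because $\|\cdot\|_t$ is a supremum of functions $|\langle a,\cdot\rangle|$, and $\mathbb E_\xi\langle a,A\xi\rangle^2=\sup_{|v|=1}\langle a,Av\rangle^2$. Taking $A=D\hat u$, we obtain

$$\Big(\sum_t|\nabla g_t|^2\Big)^{1/2}\le4\Gamma\|H\|_F\mathbf 1_\Omega.$$

By (3), we also have $\sum_tg_t\le2\Gamma R\sqrt N$. Summing Lemma 4 over $t$ and using (10) gives

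$$\mathbb E\sum_t\mathbf 1_{\{|z_t|<g_t\}}\le8\ell\Gamma R\sqrt N+16\Gamma\,\mathbb E\big[\|H\|_FU\mathbf 1_\Omega\big]\le C\Gamma\sigma L\sqrt{\kappa N}.\tag{11}$$

Suppose that $|u(x)|\le R$ and $b_t(x)\ne b_t(T(x))$. Then $\|u(x)\|_t>0$ and $|z_t(x)|\le\|u(x)\|_t$. Hence, either $|z_t(x)|<g_t(x)$ or $\|u(x)\|_t>1/4$. By (3), the second case occurs for at most $16\Gamma^2R^2$ indices. Markov's inequality and (11) now show that, with probability at least $3/4$, the patterns $b(x)$ and $b(T(x))$ differ in at most

$$B_L=C\big(\Gamma\sigma L\sqrt{\kappa N}+\Gamma^2\sigma^2L^2\big)$$

entries.

*Step 3: Concentration.* Let $m$ be a median of $f(b(x))$, and suppose that $E=\{f(b(x))>m+B_L\}$ has $\mu(E)>e^{-L}$. Approximate $\mathbf 1_E$ in $L^1(\mu)$ by a smooth function that is bounded away from zero and at most one. After normalization, this gives an $L$-target with $\nu(E)>7/8$.

The event $\{f(b(x))\le m\}$, the event $\{T(x)\in E\}$, and the event of Step 2 have probabilities at least $1/2$, $7/8$, and $3/4$. They therefore intersect, which contradicts the bounded differences of $f$.

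The same argument applies to $-f$, so $\operatorname{prob}\{|f-m|>B_L\}\le2e^{-L}$ for all $L\ge1$. Since $B_L\le L^2B_1$, integration gives $|\mathbb Ef-m|\le CB_1$. This proves (9). ∎

Note that the dimension $n$ does not appear in (9), and that every test may involve all of $x$.

### B. Finite guarantees from the gain

We measure the spread of the output near the threshold by a quantile gap $\Delta$ and define the correlation factor $\tau$ by

$$\Delta=J(2\alpha)-J(5\alpha)>0,\qquad\tau=\Big(\frac{\Gamma\sigma}{\Delta}\Big)^2.$$

**Theorem 2.** There is a universal constant $C_0$ such that the following holds under Assumptions 1–3.

(i) Problem 1 is solved if

$$N\ge C_0^2\,\tau\,\frac{\alpha}{\epsilon^2}\ln^2\frac2\rho.\tag{12}$$

(ii) Let $\Delta_N=C_0\Gamma\sigma\epsilon^{-1}\ln(2/\rho)\sqrt{\alpha/N}$. For every $N$,

$$\operatorname{prob}\big\{\tilde J(3\alpha)-\tilde J(4\alpha)>3\Delta_N\ \text{ and }\ |F(\tilde J_D)-\gamma|>\epsilon\big\}\le\rho.$$

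*Proof.* (i) For $J=J(\alpha\pm\epsilon)$, put $z_t=(J-y_t)/\Delta$. These functions are concave and have gain $\Gamma/\Delta$. Since $J\ge J(2\alpha)$,

$$\operatorname{prob}\{z_t\ge1\}\ge1-5\alpha\ge e^{-7\alpha}.$$

Apply Theorem 1 to the number of alarms, with $\ell=7\alpha$ and $L=\ln(4/\rho)$. With probability at least $1-\rho$, both deviations in (5) are at most $C(L\sqrt{\tau\alpha N}+\tau L^2)$. Since $\epsilon<\alpha$, (12) makes this smaller than $\epsilon N$ if $C_0$ is large.

(ii) If $\Delta\ge\Delta_N$, then (12) holds and (i) applies. Let $\Delta<\Delta_N$. Let $\chi_1$ and $\chi_2$ be ramps that increase linearly from $0$ to $1$ on the intervals

$$[J(2\alpha),J(2\alpha)+\Delta_N]\quad\text{and}\quad[J(5\alpha)-\Delta_N,J(5\alpha)],$$

respectively. By (3), $Q_i=(\sum_t\chi_i(y_t)^2)^{1/2}$ is a $\Gamma/\Delta_N$-Lipschitz function of $x$. Furthermore,

$$\mathbb EQ_1^2\le2\alpha N,\qquad\mathbb EQ_2^2\ge5\alpha N,\qquad\frac{\Gamma\sigma}{\Delta_N}\le\frac{\sqrt{\alpha N}}{C_0\ln(2/\rho)}.$$

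For large $C_0$, the two bounds in (1) give $Q_1^2<3\alpha N$ and $Q_2^2>4\alpha N$ with probability at least $1-\rho$. On this event, $\tilde J(3\alpha)<J(2\alpha)+\Delta_N$ and $\tilde J(4\alpha)>J(5\alpha)-\Delta_N$. The observed gap is then smaller than $3\Delta_N$. ∎

Part (ii) needs only an upper bound on $\Gamma\sigma$. An operator can accept a record of given length when the observed gap exceeds $3\Delta_N$. The probability of accepting a badly tuned threshold is then at most $\rho$, whatever the log-concave law is.

For static detectors, the gap can be removed at the price of a dependence on the dimension.

**Corollary 1.** Let $x=(r_1,\dots,r_N)$ satisfy Assumption 1, where the $r_t\in\mathbb R^d$ are identically distributed with identity covariance. Let $y_t=\varphi(r_t)$ satisfy Assumption 3, where $\varphi$ has closed convex sublevel sets. Then $N\ge Cd^2\sigma^2\epsilon^{-2}\ln^2(2/\rho)$ solves Problem 1.

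*Proof.* After a translation, $r_t$ has mean zero. Let $p$ be its density. The set $K=\{\varphi\le J(\alpha\pm\epsilon)\}$ has probability at least $0.8$.

A standardized log-concave variable is nonnegative with probability at least $1/e$ and has density at most one [17]. Every half-space $\{\langle v,r\rangle\ge0.1\}$ with $|v|=1$ therefore has probability above $0.2$. By separation, $K$ contains the ball of radius $0.1$, so its Minkowski functional $\|\cdot\|_K$ is $10$-Lipschitz.

The concave functions $z_t=2d(1-\|r_t\|_K)$ thus have gain $20d$. Put $s=1/(2d)$. Log-concavity and the bound $\sup p\le e^dp(0)$ from [18] give $p((1-s)r)\ge e^{-1/2}p(r)$. Hence,

$$\operatorname{prob}\{z_t\ge1\}=(1-s)^d\int_Kp((1-s)r)\,dr\ge0.4e^{-1/2}>e^{-2}.$$

Theorem 1 with $\ell=2$ and $L=\ln(4/\rho)$ yields (5). ∎

### C. Finite guarantees for the CUSUM detector

We now consider the CUSUM detector without resetting used in [2],

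$$y_0=0,\qquad y_t=\max(0,\,y_{t-1}+|r_t|^2-\delta).$$

Its memory is unbounded, and the record starts outside the steady state. For a stationary residual $(r_t)_{t\in\mathbb Z}$, put $R_{t,k}^2=\sum_{j=0}^{k-1}|r_{t-j}|^2$. The output and its steady-state version are

$$y_t=\max_{0\le k\le t}(R_{t,k}^2-k\delta),\qquad y_t^*=\sup_{k\ge0}(R_{t,k}^2-k\delta).$$

In this subsection, $F$ is the distribution function of $y_t^*$.

**Theorem 3.** Let $(r_t)$ be stationary, and let every finite segment satisfy Assumption 1 with the same $\sigma$. Suppose that $\mathbb E|r_t|^2=(1-\theta)\delta$ with $\theta\in(0,1)$, and that $F(0)<\gamma-\epsilon$. Put

$$\tau_c=1+\frac{\sigma^2}{\delta\theta^2},\qquad\lambda=\ln\frac{2\tau_c}{\theta\epsilon\rho}.$$

Then Problem 1 is solved if

$$N\ge C\,\frac{\tau_c\lambda^3}{\epsilon^2}\ln^2\frac2\rho.\tag{13}$$

*Proof.* Let $m=(1-\theta)\delta$ and $a=\sqrt\delta-\sqrt m\ge\theta\sqrt\delta/2$. Then $\sigma/a\le s$, where $s=2\sqrt{\tau_c}$.

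First, we bound the effect of the initial state. The function $R_{t,k}$ is $1$-Lipschitz with mean at most $\sqrt{km}$. By (1),

$$\operatorname{prob}\{y_t\ne y_t^*\}\le\sum_{k>t}\operatorname{prob}\{R_{t,k}^2>k\delta\}\le3\sum_{k>t}e^{-\sqrt k/s}\le12s^2e^{-\sqrt t/(2s)}.$$

This is at most $\epsilon/4$ for $t\ge C\tau_c\lambda^2$. Under (13), every threshold therefore satisfies

$$|\mathbb ES(J)-N(1-F(J))|\le\epsilon N/2.\tag{14}$$

The convergence of the sum also shows that the supremum defining $y_t^*$ is attained almost surely. A log-concave law that is not a point mass gives spheres probability zero. Hence, $F$ is continuous on $(0,\infty)$, and the thresholds $J(\alpha\pm\epsilon)$ are positive with false alarm rates exactly $\alpha\pm\epsilon$.

Next, fix one of these thresholds $J$ and define

$$z_t=\min_{1\le k\le t}\frac{\sqrt{J+k\delta}-R_{t,k}}{a\sqrt k/2}.$$

This is a concave function of $(r_1,\dots,r_N)$, and $z_t<0$ exactly when $y_t>J$. It satisfies the first inequality in (3) with

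$$\|v\|_t^2=\max_{1\le k\le t}\frac4{a^2k}\sum_{j<k}|v_{t-j}|^2\le\frac4{a^2}\sum_{j<t}\frac{|v_{t-j}|^2}{j+1}.$$

Summing over $t$ gives $\Gamma^2\sigma^2\le16\tau_c\ln(eN)$.

We have $z_t\ge1$ if $R_{t,k}\le\sqrt k(\sqrt\delta-a/2)$ for all $k$. The maximal ergodic inequality states that $\operatorname{prob}\{\sup_{k\ge1}R_{t,k}^2/k>v\}\le m/v$ for $v>0$. Thus,

$$\operatorname{prob}\{z_t\ge1\}\ge1-\frac m{(\sqrt m+a/2)^2}\ge\frac a{2\sqrt\delta}\ge\frac\theta4.$$

Finally, apply Theorem 1 with $\ell=\ln(4/\theta)\le\lambda$ and $L=\ln(4/\rho)$. With probability at least $1-\rho$, both thresholds satisfy

$$|S(J)-\mathbb ES(J)|\le C\Big(\lambda L\sqrt{\tau_cN\ln(eN)}+\tau_cL^2\ln(eN)\Big).$$

This is smaller than $\epsilon N/2$ once $N/\ln(eN)\ge C\tau_c\lambda^2L^2/\epsilon^2$. The logarithm of the last expression is at most $C\lambda$, so (13) suffices. Together with (14), we obtain (5). ∎

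### D. Discussion and comparison of the bounds

Apart from a constant and one logarithm, (12) is the i.i.d. sample size multiplied by $\tau$. We now show that the factors $\tau$ and $\tau_c$ cannot be avoided.

Suppose that no threshold is $\epsilon$-accurate for both of two systems, and that an estimator satisfies (4) for both. It then distinguishes them with error probabilities at most $\rho$. By the Bretagnolle–Huber inequality [19], the Kullback–Leibler divergence between the two records satisfies

$$\mathrm{KL}\ge\ln\frac1{4\rho}.\tag{15}$$

This holds for randomized estimators as well.

**Proposition 1.** Let $\epsilon\le\alpha/10$.

(i) For each integer $M\ge1$, there are two systems satisfying Assumptions 1–3 with $\tau\le5M$ such that every estimator based on the outputs that satisfies (4) for both needs

$$\Big\lceil\frac NM\Big\rceil\ge\frac\alpha{10\epsilon^2}\ln\frac1{4\rho}.$$

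(ii) Fix $\alpha$, $\epsilon$, $\delta$, and the residual dimension $d$. For all sufficiently small $\theta$, there are two white Gaussian residual processes with drift parameters in $[\theta,2\theta]$ such that every CUSUM threshold estimator that satisfies (4) for both needs

$$N\ge\frac{c\alpha^2}{d\theta^2\epsilon^2}\ln\frac1{4\rho}.$$

This holds even if the estimator observes the residuals.

*Proof.* (i) Let the entries of $x$ be independent standard exponential variables, for which $\sigma^2=4$. Put $J_0=\ln(1/(5\alpha))$ and

$$y_t=x_{\lceil t/M\rceil}+\eta\max(0,\,x_{\lceil t/M\rceil}-J_0),\qquad\eta\in\{0,2\epsilon/\alpha\}.$$

Here, $\Gamma=(1+\eta)\sqrt M$ and $\Delta=(1+\eta)\ln(5/2)$, so $\tau\le5M$.

Now let $\eta=2\epsilon/\alpha$. A threshold with false alarm rate $p\le5\alpha$ in the first system has rate $5\alpha(p/5\alpha)^{1/(1+\eta)}$ in the second. For $p\ge\alpha-\epsilon$, this exceeds $\alpha+\epsilon$, because

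$$\eta\ln\frac{5\alpha}{\alpha+\epsilon}>\ln\frac{\alpha+\epsilon}{\alpha-\epsilon}.$$

The record contains $\lceil N/M\rceil$ independent values. Each contributes the divergence $5\alpha(\ln(1+\eta)-\eta/(1+\eta))\le10\epsilon^2/\alpha$, and (15) gives the claim.

(ii) Define $\zeta$ by $(\alpha+2\epsilon)^\zeta=\alpha-2\epsilon$, so that $0<\zeta-1\le8\epsilon/\alpha<1$. Take centered residuals with covariances $(1-\theta)\delta I/d$ and $(1-\zeta\theta)\delta I/d$.

By Kingman's heavy-traffic theorem [20], $\theta y_t^*$ converges in law as $\theta\to0$ to an exponential variable with mean $\delta/d$ or $\delta/(\zeta d)$, respectively. Uniformly in $J\ge0$, the two false alarm rates are therefore $p+o(1)$ and $p^\zeta+o(1)$, where $p=e^{-d\theta J/\delta}$. For small $\theta$, no threshold is $\epsilon$-accurate for both. The divergence per residual is at most $Cd(\zeta-1)^2\theta^2$, and (15) gives the claim. ∎

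In part (ii), $\sigma^2\le\delta/d$, so $\tau_c$ is of order $1/(d\theta^2)$. For fixed $\alpha$ and small $\theta$, Theorem 3 is thus optimal up to logarithmic factors. Random subsampling is a randomized estimator, so it cannot shorten the record below either lower bound.

## IV. Examples

In this section, we evaluate the gain analytically for common detectors. The residual is the steady-state output of a linear system $G$ as in (2). A strictly increasing transformation of the output does not change the false alarm rate of an order statistic, so any convex representation of a detector may be used.

### A. Detectors with and without memory

The following bounds follow from (2) and (3). For the last row, use $\|v\|_t\le\sum_{j<K}|v_{t-j}|/\sqrt{j+1}$ and Young's convolution inequality.

| Detector | Output $y_t$ | Bound on $\Gamma\sigma$ |
|---|---|---|
| $\chi^2$ | $\lvert r_t\rvert$ | $C\lVert G\rVert_\infty$ |
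| Windowed $\chi^2$ | $\big(K^{-1}\sum_{j<K}\lvert r_{t-j}\rvert^2\big)^{1/2}$ | $C\lVert G\rVert_\infty$ |
| Moving average with stable filter $Q$, no resetting | $\lvert(Qr)_t\rvert$ | $C\lVert QG\rVert_\infty$ |
| Windowed generalized likelihood ratio | $\max_{k\le K}k^{-1/2}\big\lvert\sum_{j<k}r_{t-j}\big\rvert$ | $C\sqrt K\lVert G\rVert_\infty$ |

The normalized residual of a correctly designed steady-state Kalman filter is white, so $\|G\|_\infty=1$. Under non-Gaussian noise its samples are in general still dependent. For the $\chi^2$ detector, Theorem 2 nevertheless holds with $\tau\le C/\Delta^2$, however slow the poles of the filter are.

For a colored, centered Gaussian residual with identity covariance, $\Delta$ has a positive limit as $d\to\infty$ by the central limit theorem. At fixed $\alpha$, the $\chi^2$ detector then has a correlation factor of order at most $\|G\|_\infty^2$ for any number of sensors.

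### B. Alarm logic

Alarms are often processed before an operator sees them. The number of separate alarm episodes changes by at most one when one entry of the pattern changes, so it satisfies (9). A delay timer that requires $k$ alarms among the last $K$ samples has a count that changes by at most $K$. That count satisfies (9) with the right-hand side multiplied by $K$, although the combined detector need not be convex.

## V. Conclusion

We bounded the length of the correlated record needed to tune a convex detector under log-concave noise. Up to a constant and one logarithm, it is the i.i.d. sample size times a squared gain-to-gap ratio, and this factor is necessary in the worst case. The underlying inequality allows every alarm to depend on the whole trajectory. This also gave a nearly optimal record length for the CUSUM detector with colored residuals.

The results determine how the record length scales, and the constants would have to be improved considerably for direct numerical use. Noise that is not log-concave, general non-convex detectors, and detectors that reset after an alarm are not covered.
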